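\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{restated}{Theorem \ref{thm:diag}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}

\title{One Neuron Suffices for the Rank Theorem of Multi-Dimensional Hyena}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hyena N-D layer generates a convolution kernel by evaluating a small network at every point of an $N$-dimensional grid. Zimerman and Wolf showed that on a grid of side $r$, a sign network of hidden dimension $2Nr$ can generate a kernel of any tensor rank from $2$ to $r$. Their proof encodes every coordinate as a one-hot vector, assembles the identity tensor from logical gates, and then truncates it. In this work, we give a proof that uses one neuron: the kernel $\sign(x_1+x_2-k-\frac12)$ has tensor rank exactly $k$, as is seen by subtracting consecutive rows.

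This argument establishes the whole theorem and removes its requirements on width and depth. We also show, separately, that two neurons generate the diagonal kernels of the original proof.
\end{abstract}

\section{Introduction}
A global convolution over images or video needs a kernel as large as its input, and such kernels are usually generated from far fewer parameters than they have entries. It is therefore natural to ask which kernels a given parametrization can reach. Tensor rank offers one way to compare parametrizations, since a kernel that is an outer product of per-axis filters has rank at most one.

The main theorem of \citet{zw} separates their Hyena N-D layer from such products. It states that on a grid with $N$ axes of length $r$, one channel attains every tensor rank from $2$ to $r$, provided that its filter network has sign activations, hidden dimension at least $2Nr$, and at least two hidden layers. The proof has four stages: (i) $2Nr$ neurons encode the coordinates, (ii) $r$ AND gates detect the diagonal positions, (iii) an OR gate merges them into the identity tensor, and (iv) some of these gates are disconnected to lower the rank.

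Our main contribution is a proof that needs none of these stages. We take the kernel of a single neuron and compute its rank, which is set by the neuron's bias. The proof uses only elementary linear algebra and applies to every width and depth. We are not aware of an earlier simplification of this theorem's proof.

\section{Background and Notations}
\noindent{\bf Implicit N-D filters\quad}
Hyena \citep{hyena} obtains a 1-D filter by applying a feed-forward network (FFN) to a positional encoding (PE) and multiplying by a window. For several axes, S4ND \citep{s4nd} takes outer products of 1-D filters, while 2-D SSM \citep{ssm} uses a two-dimensional recurrence, which can produce triangular kernels of full rank. Hyena N-D \citep{zw} feeds the entire position $x=(x_1,\dots,x_N)$ to the network:
\begin{equation}\label{eq:filter}
H_x=\mathrm{window}(x)\cdot\mathrm{FFN}(\mathrm{PE}(x)).
\end{equation}
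Its analysis by tensor rank follows \citet{cohen}, who bound tensor ranks from below by matrix ranks, as we also do.

\medskip\noindent{\bf Thresholds and rank\quad}
It is well known that thresholding the entries of a low-rank matrix can produce a matrix of high rank. This gap is studied under the names sign rank \citep{amy} and rounding rank \citep{ngm}. The standard example is the triangular, or greater-than, matrix. \citet[Sec.~II-D]{ngm} note that it has full rank and rounding rank one. Our kernel is a shifted and reflected copy of this example. We claim no novelty for the matrix, only for the observation that it proves the Hyena N-D theorem. Comparing sign patterns on the two sides of one threshold is also a familiar step, used for instance by \citet{brs} to study the rank of random feature matrices.

\medskip\noindent{\bf Threshold networks\quad}
We borrow three standard devices. A threshold neuron can copy a bit to the next layer \citep[see, e.g.,][]{kong}. Several linear equations over bounded integers can be merged into one by geometrically growing weights, and an equation can be tested by a difference of two thresholds \citep[see][]{hp}. The last two are used only for the extension in Sec.~\ref{sec:extension}.

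\medskip\noindent{\bf Notation\quad}
We write $[r]=\{1,\dots,r\}$, denote the standard basis of $\mathbb R^r$ by $e_1,\dots,e_r$, and denote the all-ones vector by $\mathbf 1$. A kernel is a real tensor indexed by $x\in[r]^N$. Its tensor rank is the least number of outer products $v_1\otimes\dots\otimes v_N$ that sum to it, which for $N=2$ is the matrix rank. The FFN has $D$ hidden layers of $F$ neurons each, and $k$ is the target rank. Theorem numbers from \citet{zw} refer to the arXiv version.

\section{Method}
\noindent{\bf Motivation\quad}
The theorem prescribes the rank of the kernel and leaves its entries free. The work in the original proof goes into building one particular tensor. We can avoid it by choosing a tensor that a neuron already computes.

\medskip\noindent{\bf The staircase kernel\quad}
For $k\in[r]$, let
\begin{equation}\label{eq:stair}
S^k_x=\sign\bigl(x_1+x_2-k-\tfrac12\bigr).
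\end{equation}
For example, when $N=2$ and $r=4$,
\[
S^3=\begin{pmatrix*}
-1&-1&\phantom{-}1&\phantom{-}1\\
-1&\phantom{-}1&\phantom{-}1&\phantom{-}1\\
\phantom{-}1&\phantom{-}1&\phantom{-}1&\phantom{-}1\\
\phantom{-}1&\phantom{-}1&\phantom{-}1&\phantom{-}1
\end{pmatrix*}.
\]
Each of the $k-1$ steps of the staircase adds one to the rank, and the all-ones row adds one more.

\section{Model Extension}\label{sec:extension}
\noindent{\bf Diagonal kernels\quad}
The staircase is all that the rank theorem requires. One may also want the particular kernels of the original proof, namely the truncated identity tensors
\[
I^k=\sum_{j=1}^k e_j^{\otimes N}.
\]
These do not need a one-hot encoding either. The support of $I^k$ turns out to be the set of grid points in the slab $1\le t(x)\le k$, where
\begin{equation}\label{eq:t}
t(x)=x_1+r\sum_{n=2}^N r^{\,n-2}(x_n-x_1),
\end{equation}
so one neuron for each face of the slab is enough.

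\section{Model Analysis}
\subsection{Complexity}
Tab.~\ref{tab:size} compares the three constructions. The staircase neuron has two nonzero weights, both equal to one, whatever the values of $N$, $r$ and $k$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Construction & Kernel & Hidden layers & Hidden neurons\\
\midrule
\citet{zw} & $I^k$ & $2$ & $2Nr+r$\\
Theorem~\ref{thm:main} & $S^k$ & $1$ & $1$\\
Theorem~\ref{thm:diag} & $I^k$ & $1$ & $2$\\
\bottomrule
\end{tabular}
\caption{Networks that generate a kernel of tensor rank $k$ on $[r]^N$.}\label{tab:size}
\end{table}

\subsection{Expressiveness and inductive bias}
\noindent{\bf Assumptions\quad}
We work in the model of \citet[Sec.~5.2]{zw}. The positional encoding is the identity, and the FFN has more than one input, so $N\ge2$. Unless a window is mentioned, it is trivial, and Eq.~\ref{eq:filter} reads $H_x=\mathrm{FFN}(x)$. Each hidden layer has the form $h\mapsto\sign(Wh+b)$. The output is an affine function of the last hidden layer, with or without a final $\sign$.

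The original construction uses sign neurons as Boolean gates, so we cover both the $\pm1$ and the $0/1$ conventions. Fix $c\in\{-1,0\}$, and let $\sign(z)=1$ for $z>0$ and $\sign(z)=c$ for $z<0$. The value at zero plays no role. In both conventions,
\begin{equation}\label{eq:copy}
\sign\bigl(s-\tfrac12\bigr)=s\qquad\text{for } s\in\{c,1\}.
\end{equation}

\medskip\noindent{\bf Tensor rank of the filters\quad}
We prove the following two statements.

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $k\in[r]$. For all $F\ge1$ and $D\ge1$, with or without a final $\sign$, one channel of the Hyena N-D filter can express a kernel on $[r]^N$ of tensor rank exactly $k$.
\end{theorem}

\begin{theorem}\label{thm:diag}
Let $N\ge2$ and $k\in[r]$. For all $F\ge2$ and $D\ge1$, an FFN with affine output can compute $I^k$ on $[r]^N$. If $c=0$, the same holds with a final $\sign$. For every window that vanishes nowhere on $[r]^N$, the resulting filter has tensor rank exactly $k$.
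\end{theorem}

Theorem~5.2 of \citet{zw} is the case $F\ge2Nr$, $D\ge2$, $k\ge2$ of Theorem~\ref{thm:main}. Their appendix restates it with $D\ge1$, although the network built there has two hidden layers, and Theorem~\ref{thm:main} covers that version as well. We give its proof here. Theorem~\ref{thm:diag} is an independent supplement, proved in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
One neuron of the first hidden layer computes $S^k_x$. Copy its value to the output by Eq.~\ref{eq:copy}, and set all other weights to zero.

Let $A$ be the $r\times r$ matrix with entries $\sign(i+j-k-\frac12)$. Its $i$-th row $a_i$ equals $c$ in the columns $j\le k-i$ and $1$ in the others. Hence
\[
a_k=\dots=a_r=\mathbf 1,\qquad a_{i+1}-a_i=(1-c)\,e_{k-i}\quad(1\le i<k).
\]
The row space is therefore spanned by $e_1,\dots,e_{k-1},\mathbf 1$. These vectors are independent, since only the last has a nonzero $k$-th entry. Thus $\rank A=k$.

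Finally, $S^k=A\otimes\mathbf 1^{\otimes(N-2)}$ has the same rank as $A$. Appending the factors $\mathbf 1$ turns a decomposition of $A$ into outer products into one of $S^k$ with as many terms, and fixing $x_3=\dots=x_N=1$ does the converse.
\end{proof}

\noindent{\bf Width and low rank\quad}
\citet{zw} read their theorem as indicating that the attainable rank grows with the hidden dimension, and hence that the filters are biased toward low rank. Under the assumptions above, Theorem~\ref{thm:main} shows that a small width excludes no rank up to $r$. For images ($N=2$), width one already gives the largest possible rank. A preference for low rank in that setting would need another explanation, such as initialization or training.

\section{Limitations}
Like the original theorem, our results concern the existence of weights for sign activations, and do not describe trained filters. They provide a kernel of each rank $k\le r$, and do not assert that every kernel of that rank is expressible. The staircase is constant along all but two axes. The diagonal kernels depend on every axis and tolerate a window, but our network for them has weights of order $r^{N-1}$.

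\section{Discussion and Future Work}
The rank theorem for Hyena N-D reduces to the rank of a staircase matrix, and it holds for every width and depth. Two questions remain outside this argument. For $N\ge3$, tensor ranks can exceed $r$, and it would be interesting to determine which of them a given width attains. It would also be useful to understand the approximate rank of filters with smooth activations and bounded weights, which is closer to how the layer is used in practice.

\appendix
\section{Expressiveness with Two Neurons}\label{app}
\begin{restated}
Let $N\ge2$ and $k\in[r]$. For all $F\ge2$ and $D\ge1$, an FFN with affine output can compute $I^k$ on $[r]^N$. If $c=0$, the same holds with a final $\sign$. For every window that vanishes nowhere on $[r]^N$, the resulting filter has tensor rank exactly $k$.
\end{restated}

\begin{proof}
{\bf The slab\quad}
Write Eq.~\ref{eq:t} as $t(x)=x_1+rq$, where
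\[
q=\sum_{n=2}^N r^{\,n-2}(x_n-1)-\sum_{n=2}^N r^{\,n-2}(x_1-1).
\]
Both sums are base-$r$ expansions, so the integer $q$ is zero exactly when $x_1=\dots=x_N$, and in that case $t(x)=x_1$. If $q\ge1$ then $t(x)>r$, and if $q\le-1$ then $t(x)\le0$. Hence $1\le t(x)\le k$ if and only if $I^k_x=1$.

\medskip\noindent{\bf The network\quad}
Since $t$ is linear and takes integer values on the grid,
\[
I^k_x=\frac{\sign\bigl(t(x)-\frac12\bigr)-\sign\bigl(t(x)-k-\frac12\bigr)}{1-c}
\]
is an affine function of two first-layer neurons. Copy both through any further hidden layers by Eq.~\ref{eq:copy}, and set all other weights to zero. If $c=0$, then $\sign(I^k_x-\frac12)=I^k_x$, which accommodates a final $\sign$.

\medskip\noindent{\bf The rank\quad}
The filter is $\sum_{j=1}^k w_j\,e_j^{\otimes N}$ with $w_j=\mathrm{window}(j,\dots,j)\ne0$, so its rank is at most $k$. Summing over $x_3,\dots,x_N$ maps every outer product to a matrix of rank at most one, and maps the filter to $\mathrm{diag}(w_1,\dots,w_k,0,\dots,0)$. At least $k$ outer products are therefore needed.
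\end{proof}

\end{document}
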